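\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\sel}{\mathbf{s}}
\newcommand{\Vars}{\mathsf{Vars}}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\cgs}{\mathsf{cgs}}
\newcommand{\rgs}{\mathsf{rgs}}
\newcommand{\ctw}{\mathsf{ctw}}
\newcommand{\cqa}{\mathsf{CERTAINTY}}
\newcommand{\sjf}{\mathsf{sjfBCQ}}
\newcommand{\sjfW}{\mathsf{sjfBCQ}_{\mathsf W}}
\newcommand{\sjfUA}{\mathsf{sjfBCQ}_{\mathsf{1,A}}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\cC}{\mathcal{C}}
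\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ov}[1]{\overline{#1}}

\title{From Roots to Cycles: A Combined Complexity Dichotomy for Consistent Answers to Self-Join-Free Queries with Few Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hannula recently proved that consistent query answering has polynomial-time combined complexity for self-join-free Boolean conjunctive queries with unary primary keys, acyclic attack graphs, and bounded closure generator size. We extend this theorem to attack graphs with weak cycles and to keys of any arity. Say that an atom \emph{references} another if it contains all key variables of the latter. The \emph{reference generator size} of a query is the least number of atoms that, together with the atoms having constant keys, reach every atom along references. For unary keys it equals the closure generator size. Our main theorem gives polynomial-time combined complexity for all self-join-free Boolean conjunctive queries of bounded reference generator size whose attack graphs have no strong cycle. A class of self-join-free queries on which this parameter is bounded is therefore either tractable or $\coNP$-complete, and the border is the same as in data complexity. Two lower bounds, both for unary keys and acyclic attack graphs, complement the theorem. Under the Exponential Time Hypothesis, the exponent of the running time must grow linearly with the parameter, as it does in our algorithm. Moreover, the problem is $\coNP$-complete at closure treewidth one, which answers a question of Hannula.
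\end{abstract}

\section{Introduction}

A database that violates its primary keys can be repaired by keeping one fact for each key value. Consistent query answering (CQA) \cite{ABC99} asks whether a Boolean query holds in every repair. For a fixed self-join-free conjunctive query, the complexity of this problem is determined by the attack graph of the query. Koutris and Wijsen \cite{KW17,KW19} showed that the problem is first-order definable if this graph is acyclic, complete for logarithmic space if the graph has cycles but all of them are weak, and $\coNP$-complete if it has a strong cycle.

Much less is known when the query is part of the input. Hannula \cite{Hannula26} showed that the problem is then $\Pi_2^{\mathsf P}$-complete, even for unary keys and acyclic attack graphs. His main theorem restores tractability under a third assumption: a bounded number of variables should determine all others through the keys. The least such number is the \emph{closure generator size}. He also showed that with binary keys the problem is $\coNP$-hard at closure generator size zero. Three of the questions he left open concern the scope of the main theorem. Does it extend beyond acyclic attack graphs? Is there a tractable fragment with composite keys? Can closure generator size be replaced by closure treewidth? We answer the first two positively and, unless $\mathsf P=\mathsf{NP}$, the third negatively.

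The next example shows what has to be overcome when the attack graph has cycles.

\begin{example}\label{ex:cycle}
For $k\ge 2$, consider the query
\[
q_k=\{R_1(\underline{x_1},x_2),\ R_2(\underline{x_2},x_3),\ \dots,\ R_k(\underline{x_k},x_1)\},
\]
where keys are underlined. Its closure generator size is one, and its attack graph is cyclic with weak attacks only. View a database as a directed graph with $k$ layers in which the $R_i$-facts are the edges leaving layer $i$, and suppose that this graph is strongly connected. A repair selects one outgoing edge at every vertex, so it contains a cycle. If all cycles have length $k$, then every repair satisfies $q_k$. If there is a longer cycle, we can select its edges and direct every other vertex towards it, and the resulting repair falsifies $q_k$.

For fixed $k$, the algorithm of \cite{KW19} detects the long cycles and then stores the matches of $q_k$ in a new relation, to be joined with the rest of the query. When $k$ varies, this relation can be exponentially large. In a general query, such cycles can also be nested to any depth and can pass through composite keys.
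\end{example}

\paragraph{Contributions.}
We measure a query by its \emph{reference generator size} $\rgs(q)$, the number of atoms needed to reach all atoms along foreign-key joins (Definition~\ref{def:rgs}). For unary keys this is exactly the closure generator size. Our main theorem decides CQA for every self-join-free query $q$ without strong attack cycles in time $n^{O(\rgs(q))}$ times a fixed polynomial in the input size, where $n$ is the number of facts. It covers the queries of Example~\ref{ex:cycle}. It also covers the queries $\{R_i(\underline{x_i,x_{i+1}},x_{i+2})\mid i\in\mathbb Z_k\}$ for $k\ge3$, which have composite keys, cyclic attack graphs, and reference generator size one. Since one query with a strong cycle already causes $\coNP$-hardness, we obtain a dichotomy for all classes of self-join-free queries of bounded reference generator size. We also prove the two lower bounds stated in the abstract.

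The main technical step concerns the exponentially many matches of a strongly connected part of the attack graph. We group them into \emph{clusters} and prove an exchange property for the clusters that no repair can avoid. This property implies that every cluster that matters has polynomially small projections on the bags of one fixed tree decomposition, although the bags themselves may be large.

\paragraph{Related work.}
The closest work is \cite{Hannula26}, where intermediate relations are kept small by guard variables. Our bounds serve the same purpose, but we do not use the saturation, normalization, and pruning developed there. Several ingredients come from data complexity. Lemmas~\ref{lem:subst} and~\ref{lem:reify} are variants of lemmas in \cite{KW17}, and minimizing the set of answers over all repairs goes back to the frugal repairs of Koutris and Suciu \cite{KS14}. Our reference graph is the M-graph of \cite{KW19} for a query without relations declared consistent, with one extra vertex. Our cluster graph generalizes the block-quotient graph of that paper, where long cycles play the same role as here. Sets of atoms with mutually determined keys also underlie the analysis of the fixpoint algorithm of Figueira et al.\ \cite{FPSS}, whose exponent grows with the number of atoms. Property~(E) of Section~\ref{sec:clusters} says that certain matches form an extremal instance in the sense of the Lov\'asz local lemma; see \cite{GJL19}. Other tractability results require a special join tree and an acyclic attack graph \cite{FKOW23}, or bound the treewidth of a graph that depends on the database \cite{HHMM24}.

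Example~\ref{ex:cycle} shows that any proof of our main theorem has to decide whether a strongly connected layered graph has a long cycle. For this we use the recent next-to-shortest path algorithm of Chen, Wein, and Zhang \cite{CWZ25}. A theorem of Berger, Carter, and Seymour \cite{BCS26} can be used instead.

\section{Preliminaries}

An \emph{atom} is an expression $F=R(\underline{t_1,\dots,t_k},t_{k+1},\dots,t_m)$ whose terms are variables or constants. The underlined positions form the primary key of $R$. We write $\Key(F)$ for the set of variables in these positions and $\Vars(F)$ for the set of all variables of $F$. A \emph{fact} is an atom without variables. A \emph{query} is a finite set of atoms with pairwise distinct relation names, read as a Boolean conjunctive query. The class of these self-join-free queries is $\sjf$. A \emph{valuation} $\theta$ maps a set of variables to constants, and $\theta(q)$ is the result of substituting these constants in $q$. We identify an atom of $q$ with its counterpart in $\theta(q)$ when no confusion can arise.

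\subsection{Databases and Repairs}

A \emph{database} $\db$ is a finite set of facts. Throughout, $n=\max(2,|\db|)$, and $\size{\cdot}$ denotes encoding length. An \emph{$F$-fact} is a fact with the relation name of the atom $F$, and for a set $M$ of atoms, an \emph{$M$-fact} is an $F$-fact for some $F\in M$. A \emph{block} is a maximal nonempty set of facts of $\db$ with the same relation name and key value. A set of facts is \emph{consistent} if no two of them have the same relation name and key value. A \emph{repair} of $\db$ consists of one fact from each block. A valuation defined on $\Key(F)$ \emph{addresses} the block of $F$-facts with the corresponding key value, if there is one.

A \emph{match} of $q$ in $\db$ is a valuation $\theta$ over $\Vars(q)$ with $\theta(q)\subseteq\db$. We then also say that $\db$ \emph{contains} $\theta$. The query is \emph{certain} in $\db$ if every repair contains a match. For $\cQ\subseteq\sjf$, the problem $\cqa(\cQ)$ takes a database and a query promised to be in $\cQ$, and asks whether the query is certain.

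\subsection{Graphs and Closures}

Cycles of directed graphs are directed and do not repeat vertices. A strongly connected component (SCC) is a \emph{source} if no edge enters it.

\paragraph{Closures.}
A set $W$ of variables is \emph{closed} under $q$ if $\Key(F)\subseteq W$ implies $\Vars(F)\subseteq W$ for all $F\in q$. The least closed superset of $V$ is denoted $V^{+,q}$. If two matches of $q$ in a consistent database agree on $V$, then they agree on $V^{+,q}$. The \emph{closure generator size} $\cgs(q)$ is the least size of a set $V$ with $V^{+,q}=\Vars(q)$. The \emph{closure treewidth} $\ctw(q)$ is the least $w$ such that $q$ has a tree decomposition in which each bag lies in the closure of at most $w$ variables \cite{Adler08,Hannula26}.

\paragraph{Attack graphs.}
The \emph{Gaifman graph} of $q$ joins two variables if they occur in a common atom. For $F\in q$, let $F^{+,q}=\Key(F)^{+,q\setminus\{F\}}$. The atom $F$ \emph{attacks} a variable $x$ if some path of the Gaifman graph from $\Vars(F)$ to $x$, possibly a single vertex, avoids $F^{+,q}$. The \emph{attack graph} has an edge from $F$ to $G\ne F$ if $F$ attacks a variable of $G$. This attack is \emph{weak} if $\Key(G)\subseteq\Key(F)^{+,q}$. A cycle is \emph{weak} if all its attacks are weak, and \emph{strong} otherwise. We write $\sjfW$ for the class of queries without strong cycles, and $\sjfUA$ for the class of queries with keys of arity at most one and acyclic attack graphs.

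\paragraph{Reference graphs.}
Let $\bot$ be a new symbol, with $\Vars(\bot)=\emptyset$.

\begin{definition}[Reference Generator]\label{def:rgs}
An element $F\in q\cup\{\bot\}$ \emph{references} an atom $G\in q\setminus\{F\}$ if $\Key(G)\subseteq\Vars(F)$. The \emph{reference graph} has vertex set $q\cup\{\bot\}$ and an edge from $F$ to $G$ whenever $F$ references $G$. A set $g\subseteq q$ is a \emph{reference generator} if every atom is reachable from $g\cup\{\bot\}$. The \emph{reference generator size} $\rgs(q)$ is the least size of such a set.
\end{definition}

A minimum reference generator is found in polynomial time by taking one atom from each source SCC other than $\{\bot\}$. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:rgs}
Let $q\in\sjf$, and let $d$ be the number of its atoms with at least two key variables.
\begin{enumerate}
\item We have $\rgs(q)\le\cgs(q)+d$. If $d=0$, then $\rgs(q)=\cgs(q)$.
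\item In any repair of $\db$, the query $q$ has at most $n^{\rgs(q)}$ matches. They can be listed in time $n^{\rgs(q)}(\size q+\size\db)^{O(1)}$.
\end{enumerate}
\end{lemma}

\paragraph{Long cycles.}
We use the following result.

\begin{theorem}[{\cite[Theorem~1.1]{CWZ25}}]\label{thm:cwz}
Given a directed graph with positive edge weights and two vertices $s,t$, one can decide in polynomial time whether some simple path from $s$ to $t$ is longer than a shortest one.
\end{theorem}

\begin{corollary}\label{cor:cycles}
Given a strongly connected directed multigraph without loops and an integer $k$, one can decide in polynomial time whether all its cycles have length $k$.
\end{corollary}
\begin{proof}
Parallel edges can be identified. The cycles through an edge $(u,v)$ correspond to the simple paths from $v$ to $u$. So we check, for each edge $(u,v)$, that the distance from $v$ to $u$ is $k-1$ and that no simple path from $v$ to $u$ is longer.
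\end{proof}

Alternatively, \cite{BCS26} gives a polynomial-time test of whether a given edge weighting assigns total weight one to every cycle. Applying it to the constant weighting $1/k$ also proves the corollary.

\section{Main Results}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an algorithm that, given $q\in\sjfW$ and a database $\db$, decides whether $q$ is certain in $\db$ in time
\[
n^{O(\rgs(q))}\cdot(\size q+\size\db)^{O(1)}.
\]
In particular, $\cqa(\cQ)$ is in polynomial time for every class $\cQ\subseteq\sjfW$ of bounded reference generator size.
\end{theorem}

By Lemma~\ref{lem:rgs}, the special case $\cQ\subseteq\sjfUA$ is the main theorem of \cite{Hannula26}. Our remaining assumption on the attack graph is necessary unless $\mathsf P=\mathsf{NP}$.

\begin{corollary}[Dichotomy]\label{cor:dich}
Let $\cQ\subseteq\sjf$ have bounded reference generator size. If no query in $\cQ$ has a strong attack cycle, then $\cqa(\cQ)$ is in polynomial time. Otherwise it is $\coNP$-complete. This applies in particular if $\cQ$ has bounded closure generator size and its queries have unary keys, or a bounded number of atoms with composite keys.
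\end{corollary}
\begin{proof}
The first case is Theorem~\ref{thm:main}. If $q$ has a strong cycle, then $\cqa(\{q\})$ is $\coNP$-hard \cite{KW17}. For membership in $\coNP$, guess a repair and apply Lemma~\ref{lem:rgs}(2). The last sentence follows from Lemma~\ref{lem:rgs}(1).
\end{proof}

The next two results limit further improvements, already for the class studied in \cite{Hannula26}. The first shows that the exponent in Theorem~\ref{thm:main} has the right order of growth. The second shows that closure treewidth cannot take the place of generator size.

\begin{theorem}\label{thm:eth}
Assume the Exponential Time Hypothesis. There is $\delta>0$ such that for no integer $c\ge1/\delta$ can $\cqa(\{q\in\sjfUA\mid\rgs(q)\le c\})$ be decided in time $O((\size q+\size\db)^{\delta c})$.
\end{theorem}

\begin{theorem}\label{thm:ctw}
$\cqa(\{q\in\sjfUA\mid\ctw(q)\le1\})$ is $\coNP$-complete.
\end{theorem}

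\begin{table}[t]
\centering\small
\caption{Combined complexity for self-join-free queries, where $c$ is a constant.}\label{tab:results}
\medskip
\begin{tabular}{llll}
\hline
\textbf{Keys}&\textbf{Attack graphs}&\textbf{Bound}&\textbf{Complexity}\\
\hline
unary&acyclic&none&$\Pi_2^{\mathsf P}$-complete \cite{Hannula26}\\
at most binary&acyclic&$\cgs=0$&$\coNP$-complete \cite{Hannula26}\\
unary&acyclic&$\cgs=\rgs\le c$&polynomial time \cite{Hannula26}\\
\hline
arbitrary&no strong cycle&$\rgs\le c$&polynomial time (Theorem~\ref{thm:main})\\
arbitrary&some strong cycle&$\rgs\le c$&$\coNP$-complete (Corollary~\ref{cor:dich})\\
unary&acyclic&$\ctw\le1$&$\coNP$-complete (Theorem~\ref{thm:ctw})\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:results} compares these results with the earlier ones. Theorems~\ref{thm:eth} and~\ref{thm:ctw} are proved in Appendix~\ref{app:hard}.

The algorithm for Theorem~\ref{thm:main} repeatedly removes a source SCC of the attack graph, together with all atoms it reaches along references. The remaining query still has a small reference generator. It therefore has few certain answers, because each of them is an answer in one fixed repair. We compute these answers backwards, starting from the empty query. Sections~\ref{sec:source}--\ref{sec:compute} treat a single step of this computation, and Section~\ref{sec:main} assembles the steps.

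\section{Source Components}\label{sec:source}

We begin with two facts about attack graphs. They adapt arguments of \cite{KW17}, and Appendix~\ref{app:aux} proves them in the form needed here.

\begin{lemma}[Substitution Lemma]\label{lem:subst}
Let $q\in\sjfW$ and $q'\subseteq q$, and let $\alpha$ be a valuation over $\Vars(q')\cap\Vars(q\setminus q')$. Then every attack of $\alpha(q')$ is an attack of $q$, and $\alpha(q')\in\sjfW$.
\end{lemma}

From here to the end of Section~\ref{sec:compute}, fix a nonempty query $Q\in\sjfW$, a source SCC $X$ of its attack graph, and a database $\db$. Call a match $\psi$ of $X$ in $\db$ \emph{safe} if $\psi(Q\setminus X)$ is certain in $\db$.

\begin{lemma}[Reification Lemma]\label{lem:reify}
The query $Q$ is certain in $\db$ if and only if every repair of $\db$ contains a safe match of $X$.
\end{lemma}

Every attack inside $X$ lies on a cycle and is thus weak. As $X$ is strongly connected,
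\begin{equation}\label{eq:mutual}
\Key(G)\subseteq\Key(F)^{+,Q}\qquad\text{for all }F,G\in X.
\end{equation}
We build $X$ from smaller sets whose keys determine each other. The derivations may use atoms outside $X$, which we attach as follows. For $M\subseteq X$, let $\ov M$ be the least superset of $M$ that contains every $G\in Q\setminus X$ with $\Key(G)\subseteq\Vars(\ov M)$. Note that $M\subseteq M'$ implies $\ov M\subseteq\ov{M'}$.

\begin{definition}[Modules and Merges]
A nonempty set $M\subseteq X$ is a \emph{module} if $\Key(F)^{+,\ov M}=\Vars(\ov M)$ for every $F\in M$. A \emph{merge} consists of pairwise disjoint modules $M_1,\dots,M_k$, where $k\ge2$, and atoms $G_i\in M_i$ such that $\Key(G_{i+1})\subseteq\Vars(\ov{M_i})$ for all $i$. Indices are taken modulo $k$. The \emph{result} of the merge is $M_1\cup\dots\cup M_k$.
\end{definition}

\begin{lemma}\label{lem:hierarchy}
Singletons and results of merges are modules. Starting from the partition of $X$ into singletons, one can compute in polynomial time a sequence of merges, each replacing some parts by their union, that ends with the single part $X$.
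\end{lemma}
\begin{proof}
Singletons are modules by the definition of $\ov M$. Let $M$ be the result of a merge, and let $F\in M_i$. The closure of $\Key(F)$ under $\ov M$ contains $\Vars(\ov{M_i})$, hence $\Key(G_{i+1})$, hence $\Vars(\ov{M_{i+1}})$, and so on. It thus contains $\Vars(M)$ and therefore $\Vars(\ov M)$.

Let $M\ne X$ be a module. Some $G\in X\setminus M$ satisfies $\Key(G)\subseteq\Vars(\ov M)$. Indeed, otherwise $\Vars(\ov M)$ would be closed under $Q$, and by \eqref{eq:mutual} it would contain the keys of all atoms of $X$. So in a partition of $X$ into at least two modules, every part points to another part in this way. Following the pointers yields a merge.
\end{proof}

We fix such a sequence and call it the \emph{hierarchy}. In particular, $X$ is a module.

\section{Clusters and Merging}\label{sec:clusters}

Fix any repair $\rep_0$ of $\db$. Let $\db_0$ consist of all $X$-facts of $\db$ and all other facts of $\rep_0$. Repairs in this section are repairs of $\db_0$. They differ only in their $X$-facts.

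\subsection{Clusters}

Let $M$ be a module. An \emph{$M$-match} is a match $\varphi$ of $\ov M$ in $\db_0$. It is determined by the facts $\varphi(M)$, and a repair contains $\varphi$ exactly when it contains these facts. The \emph{blocks of $\varphi$} are the blocks of the facts in $\varphi(M)$. Two $M$-matches are \emph{adjacent} if they have a common block.

\begin{definition}[Clusters]
An \emph{$M$-cluster} is a connected component of the set of $M$-matches under adjacency. Its blocks are the blocks of its members. A set of $M$-matches is \emph{unavoidable} if every repair of $\db_0$ contains one of its members.
\end{definition}

We use two basic properties.
\begin{itemize}
\item[(E)] If two adjacent $M$-matches choose the same fact in each common block, then they are equal.
\item[(U)] If a set $S$ of $M$-matches is unavoidable, then so is $S\cap K$ for some $M$-cluster $K$.
\end{itemize}
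For (E), the facts of the two matches form a consistent set, and the matches agree on $\Key(F)$ for some $F\in M$. As $M$ is a module, they agree everywhere. For (U), distinct clusters have no common block. If each $S\cap K$ could be avoided, we could combine the avoiding choices into one repair.

The next lemma generalizes the step in Example~\ref{ex:cycle} that directs all vertices towards a given cycle.

\begin{lemma}[Orientation Lemma]\label{lem:orient}
Let $K$ be an $M$-cluster.
\begin{enumerate}
\item Let $\sel\subseteq\db_0$ be consistent and meet some block of $K$. There is a repair $\rep\supseteq\sel$ such that every member of $K$ contained in $\rep$ has a block met by $\sel$.
\item For every $\varphi\in K$, some repair contains $\varphi$ and no other member of $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $\sel_0=\sel$. Suppose that $\sel_j$ misses some block of $K$. Since $K$ is connected, some $\theta_j\in K$ has both a block met by $\sel_j$ and a block missed by $\sel_j$. Obtain $\sel_{j+1}$ by adding the facts of $\theta_j(M)$ that lie in missed blocks. When all blocks of $K$ are met, extend the set to a repair $\rep$.

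Let $\mu\in K$ be contained in $\rep$, and suppose that $\sel_0$ misses all its blocks. Let $j$ be the last index for which $\sel_j$ misses all its blocks. Then $\mu$ and $\theta_j$ are adjacent. Every common block is missed by $\sel_j$, so $\rep$ contains the fact chosen there by $\theta_j$. By (E), $\mu=\theta_j$. This is impossible, because $\sel_j$ meets a block of $\theta_j$.

(2) Apply (1) to $\sel=\varphi(M)$ and use (E).
\end{proof}

Call an $X$-cluster \emph{safe} if each of its members restricts to a safe match of $X$.

\begin{lemma}\label{lem:criterion}
The query $Q$ is certain in $\db$ if and only if some $X$-cluster is unavoidable and safe.
\end{lemma}
\begin{proof}
Let $S$ be the set of $X$-matches whose restriction to $\Vars(X)$ is safe. If $\psi$ is safe, then $\rep_0$ satisfies $\psi(Q\setminus X)$. So $\psi$ extends to a match of $Q$ in $\db_0$, and hence to a member of $S$. By Lemma~\ref{lem:reify}, $Q$ is therefore certain if and only if $S$ is unavoidable. This holds if $S$ includes an unavoidable cluster. Conversely, if $S$ is unavoidable, then by (U) so is $S\cap K$ for some cluster $K$, and Lemma~\ref{lem:orient}(2) gives $S\cap K=K$.
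\end{proof}

\begin{lemma}[Descent Lemma]\label{lem:descent}
Let $M\subseteq M'$ be modules. Let $K'$ be an unavoidable $M'$-cluster, and let $K$ be an $M$-cluster that shares a block with $K'$. Then $K$ is unavoidable, and every member of $K$ is the restriction of a member of $K'$.
\end{lemma}
\begin{proof}
Let $\varphi\in K$ have a block of $K'$. Apply Lemma~\ref{lem:orient}(1) to $K'$ and $\varphi(M)$. The resulting repair contains $\varphi$. Since $K'$ is unavoidable, it also contains some $\theta\in K'$, and $\theta$ shares a block with $\varphi$. By (E), $\varphi$ is the restriction of $\theta$. In particular, all blocks of $\varphi$ are blocks of $K'$. As $K$ is connected, the argument spreads to all its members.

Now let $\rep$ be a repair, and let $\sel$ consist of its facts in the blocks of $K$. Lemma~\ref{lem:orient}(1), applied to $K'$ and $\sel$, gives a repair $\rep'\supseteq\sel$ that contains some $\theta\in K'$ having a block of $K$. The restriction of $\theta$ to $\Vars(\ov M)$ belongs to $K$. Its $M$-facts lie in $\sel$, so it is contained in $\rep$.
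\end{proof}

\subsection{Cluster Graphs}

Consider a merge $M_1,\dots,M_k$ with atoms $G_1,\dots,G_k$ and result $M$. Its \emph{cluster graph} is a directed multigraph with $k$ disjoint layers and one further vertex $*$. The vertices in layer $i$ are the $M_i$-clusters. Every $M_i$-match $\varphi$ is an edge whose tail is the cluster of $\varphi$. Its head is the $M_{i+1}$-cluster having the block of $G_{i+1}$-facts addressed by $\varphi$, or $*$ if there is no such cluster. Distinct vertices have no common block.

The restrictions of an $M$-match $\theta$ to the sets $\Vars(\ov{M_i})$ form a cycle $C(\theta)$ of length $k$, and this cycle determines $\theta$. For an SCC $\cC$, let $K(\cC)$ be the set of $M$-matches whose cycle lies in $\cC$. Adjacent $M$-matches have cycles with a common vertex, so $K(\cC)$ is a union of $M$-clusters.

An SCC other than $\{*\}$ is \emph{terminal} if no edge leaves it. A terminal SCC is \emph{perfect} if all its vertices are unavoidable and each of its cycles equals $C(\theta)$ for some $M$-match $\theta$.

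\begin{lemma}[Merging Lemma]\label{lem:merge}
The unavoidable $M$-clusters are exactly the sets $K(\cC)$ with $\cC$ perfect.
\end{lemma}
\begin{proof}
Let $K'$ be an unavoidable $M$-cluster, and let $\cC$ be the union of the cycles $C(\theta)$ for $\theta\in K'$. Since $K'$ is connected, $\cC$ is strongly connected. Each vertex of $\cC$ shares a block with $K'$. By Lemma~\ref{lem:descent}, it is unavoidable, and each of its outgoing edges lies on $C(\theta)$ for some $\theta\in K'$. Hence $\cC$ is a terminal SCC. The cycle of any member of $K(\cC)$ shares an edge with the cycle of a member of $K'$, so these two matches are adjacent. Thus $K(\cC)=K'$.

Take a cycle of $\cC$ with edges $\varphi_1,\dots,\varphi_\ell$ and tails $K_1,\dots,K_\ell$. By Lemma~\ref{lem:orient}(2), we can choose one fact from each block of $K_j$ so that $\varphi_j$ is the only member of $K_j$ using just these choices. Let $\sel$ be the set of facts chosen for $j=1,\dots,\ell$. It is consistent, because the tails are distinct. Lemma~\ref{lem:orient}(1), applied to $K'$ and $\sel$, gives a repair that includes $\sel$ and contains some $\theta\in K'$ for which $C(\theta)$ visits one of the $K_j$. Whenever $C(\theta)$ visits $K_j$, it must leave along $\varphi_j$. So $C(\theta)$ is the given cycle, and $\cC$ is perfect.

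Conversely, let $\cC$ be perfect. Every repair contains an outgoing edge of each vertex of $\cC$. It therefore contains all edges of some cycle of $\cC$, and hence a member of $K(\cC)$. By (U), one of the clusters that make up $K(\cC)$ is unavoidable. By the first part, this cluster is $K(\cC')$ for an SCC $\cC'$, and necessarily $\cC'=\cC$.
\end{proof}

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $K^*$ be an unavoidable $X$-cluster, let $\theta,\theta'\in K^*$, and let $F,G\in X$ be distinct. Suppose that $\theta(F),\theta'(F)$ lie in one block, and that $\theta(G),\theta'(G)$ lie in one block. Then some $\mu\in K^*$ satisfies $\mu(F)=\theta(F)$ and $\mu(G)=\theta'(G)$.
\end{lemma}
\begin{proof}
Consider the merge of the hierarchy that first places $F$ and $G$ in a common module $M$. After a cyclic renumbering, $F\in M_1$ and $G\in M_j$ with $j>1$. The restrictions of $\theta$ and $\theta'$ to $\Vars(\ov M)$ are adjacent, so they lie in one $M$-cluster. By Lemmas~\ref{lem:descent} and~\ref{lem:merge}, this cluster is $K(\cC)$ with $\cC$ perfect. The cycles of the two restrictions have the same vertex in layer $1$ and the same vertex in layer $j$. Follow the first cycle from layer $1$ to layer $j$, and the second from layer $j$ back to layer $1$. This is a cycle of $\cC$, so it equals $C(\nu)$ for some $\nu\in K(\cC)$. We have $\nu(F)=\theta(F)$ and $\nu(G)=\theta'(G)$. By Lemma~\ref{lem:descent}, $\nu$ extends to a member of $K^*$.
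\end{proof}

\section{Computing with Clusters}\label{sec:compute}

We now use the reference generator. Let $g$ be a minimum reference generator of $Q$, and put $N=n^{|g|+1}$.

\subsection{Small Tables}

Choose a tree $T$ on $Q\cup\{\bot\}$ with root $\bot$, in which the atoms of $g$ are children of $\bot$ and every other atom is referenced by its parent. For a node $t$, let the \emph{bag} $B_t$ consist of the variables $x$ such that $t$ lies in the smallest subtree connecting all atoms that contain $x$. Then $\Vars(F)\subseteq B_F$ for each atom $F$, and the bags form a tree decomposition of $Q$.

Call an $X$-cluster $K^*$ \emph{relevant} if it is unavoidable and each of its members extends to a match of $Q$ in $\db_0$. Let $\Omega(K^*)$ be the set of all these extensions. Every unavoidable safe $X$-cluster is relevant. Indeed, a safe match of $X$ extends to a match of $Q$ in $\db_0$, and an $X$-match is determined by its $X$-facts.

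\begin{lemma}[Projection Lemma]\label{lem:bags}
If $K^*$ is a relevant $X$-cluster, then the projection of $\Omega(K^*)$ on any bag has at most $N$ elements.
\end{lemma}
\begin{proof}
Write $\Omega=\Omega(K^*)$. We first prove the following claim.

\smallskip\noindent\emph{Claim.} Let $F_1,\dots,F_a$ and $H_1,\dots,H_b$ be disjoint downward paths of atoms in $T$, and let $x\in\Vars(F_a)\cap\Vars(H_b)$. If $\theta,\theta'\in\Omega$ agree on $\Key(F_1)\cup\Key(H_1)$, then $\theta(x)=\theta'(x)$.

\smallskip
We use induction on $a+b$. There is $\mu\in\Omega$ with $\mu(F_1)=\theta(F_1)$ and $\mu(H_1)=\theta'(H_1)$. If $F_1\notin X$, then its relation in $\db_0$ is consistent, and we take $\mu=\theta'$. If $H_1\notin X$, we take $\mu=\theta$. Otherwise we apply Lemma~\ref{lem:exchange} and extend the result to a member of $\Omega$.

The matches $\theta$ and $\mu$ agree on $\Vars(F_1)\cup\Key(H_1)$. If $a=1$, this gives $\theta(x)=\mu(x)$ directly. If $a>1$, then $\Key(F_2)\subseteq\Vars(F_1)$, and the induction hypothesis gives the same equality. Symmetrically, $\mu(x)=\theta'(x)$. This proves the claim.

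Let $t$ be a node, and let $\theta,\theta'\in\Omega$ agree on $\Vars(g)\cup\Vars(t)$. Then they agree on the key of every child of $\bot$ and of every child of $t$. Consider $x\in B_t\setminus\Vars(t)$. The node $t$ is an inner node of the path between two atoms containing $x$. So $t$ has a child $D$ such that one of these atoms is in the subtree rooted at $D$ and the other is not. The path from $D$ down to the first atom is disjoint from the path from a child of $\bot$ down to the second. By the claim, $\theta(x)=\theta'(x)$.

Thus the values on $B_t$ are determined by the facts assigned to at most $|g|+1$ atoms.
\end{proof}

The \emph{tables} of a set $L$ of valuations over $V\subseteq\Vars(Q)$ are its projections on the sets $B_t\cap V$. We call $L$ \emph{tabular} if it equals the join of its tables. For tabular sets given by their tables, the following operations take polynomial time:
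\begin{itemize}
\item computing the tables of the join of two sets;
\item computing the tables of a selection by a condition on variables of one bag;
\item counting the members of a set.
\end{itemize}
For the first two, join or select node by node, and then apply Yannakakis' semijoin reduction along $T$ \cite{Yan81}. The results are again tabular. Counting is done by dynamic programming over $T$.

Every union $L$ of $M$-clusters is tabular. To see this, take a valuation in the join of its tables. On each atom of $\ov M$, it agrees with some member of $L$. So it is an $M$-match adjacent to a member of $L$, and hence belongs to $L$.

\subsection{Listing Clusters}

For a module $M$, call an $M$-cluster \emph{relevant} if it shares a block with a relevant $X$-cluster $K^*$. By Lemma~\ref{lem:descent}, it is then unavoidable, and its members are restrictions of members of $\Omega(K^*)$. The algorithm does not test relevance. It abandons a candidate when a table grows too large, and Lemma~\ref{lem:bags} ensures that no relevant cluster is lost.

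\begin{lemma}[Listing Lemma]\label{lem:list}
In time polynomial in $N+\size Q+\size\db$, one can compute the tables of a list of unavoidable $X$-clusters that includes all relevant ones.
\end{lemma}
\begin{proof}
We compute such a list for each module $M$ of the hierarchy, with at most $N$ rows in each table. A list has at most $n$ entries, since its clusters have no common blocks.

If $M=\{F\}$, then each $F$-fact extends to at most one $M$-match, and we compute all of them. A cluster consists of the matches with a given block. It is unavoidable exactly when every fact of that block extends.

Now let $M$ result from a merge of $M_1,\dots,M_k$, whose lists are known. The blocks of a listed cluster can be read from its tables. For a listed $M_i$-cluster, we count the members with each occurring value of $\Key(G_{i+1})$, a set that lies in one bag. This gives the multiplicities of the edges between listed vertices of the cluster graph. It also tells us which listed vertices have an edge to $*$ or to an unlisted vertex. We can therefore find all terminal SCCs that consist of listed vertices. Each such SCC $\cC$ is processed in three steps.

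\smallskip\noindent\emph{Step 1.} Discard $\cC$ unless all its cycles have length $k$. This is tested by Corollary~\ref{cor:cycles}, with parallel edges identified.

\smallskip\noindent\emph{Step 2.} Compute the tables of $K(\cC)$ as follows. Fix a vertex $K$ of $\cC$ in layer $1$. Let $E_i$ be the set of edges whose tail is reachable from $K$ in exactly $i-1$ steps and whose head reaches $K$ in exactly $k-i$ steps. This set is obtained from a union of listed $M_i$-clusters by a selection on $\Key(G_{i+1})$, so we can compute its tables. Join $E_1,\dots,E_k$ in this order. Then join, one atom at a time, the matches in $\db_0$ of the atoms of $\ov M\setminus\bigcup_i\ov{M_i}$. Order these atoms so that the key variables of each have already appeared. The result is the set of $M$-matches whose cycle visits $K$. Taking the union of the tables over all $K$ gives the tables of $K(\cC)$. Discard $\cC$ if, after any of these joins or after the union, some table has more than $N$ rows.

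\smallskip\noindent\emph{Step 3.} Compute $|K(\cC)|$ from the tables. Compute also the number of cycles of length $k$ in $\cC$, which is the trace of the product of the $k$ multiplicity matrices between consecutive layers. Add $K(\cC)$ to the list if the two numbers are equal.

\smallskip
The numbers involved are at most $n^{|Q|}$. The bound on the rows keeps the input of each join polynomial, so the running time is as claimed.

Suppose that $K(\cC)$ is listed. The map $\theta\mapsto C(\theta)$ is injective, so Steps 1 and 3 show that every cycle of $\cC$ has the form $C(\theta)$. The vertices of $\cC$ are listed and hence unavoidable. Thus $\cC$ is perfect, and $K(\cC)$ is an unavoidable cluster by Lemma~\ref{lem:merge}.

Conversely, take an $M$-cluster that shares a block with a relevant $X$-cluster $K^*$. By Lemmas~\ref{lem:descent} and~\ref{lem:merge}, it equals $K(\cC)$ with $\cC$ perfect, and all its blocks are blocks of $K^*$. Each vertex of $\cC$ lies on a cycle and so shares a block with $K(\cC)$. Hence these vertices are relevant and listed, and $\cC$ is processed. Being perfect, it passes the tests of Steps 1 and 3.

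It remains to show that Step 2 does not discard $\cC$. A member of $E_1\bowtie\dots\bowtie E_i$ restricts to edges $\varphi_1,\dots,\varphi_i$. For $j<i$, the edges $\varphi_j$ and $\varphi_{j+1}$ agree on $\Key(G_{j+1})$, so the head of the former is the tail of the latter. These edges thus form a walk from $K$. By the definition of $E_i$, the walk can be completed to a cycle of length $k$, which is $C(\theta)$ for some $\theta\in K(\cC)$. So our valuation is a restriction of $\theta$. Each later join involves a consistent relation whose key is already assigned, and its only possible extension agrees with $\theta$. Every intermediate result, and also $K(\cC)$ itself, therefore consists of restrictions of members of $\Omega(K^*)$. By Lemma~\ref{lem:bags}, its tables have at most $N$ rows.
\end{proof}

\subsection{Testing Safety}

We return from $\db_0$ to $\db$. Let $X\subseteq P\subseteq Q$ be such that every atom of $P$ is reachable from $X$ along references inside $P$. Put
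\begin{equation}\label{eq:A}
Z=\Vars(P)\cap\Vars(Q\setminus P),\qquad
A=\{\beta\text{ over }Z\mid\beta(Q\setminus P)\text{ is certain in }\db\}.
\end{equation}

\begin{lemma}[Safety Lemma]\label{lem:safe}
Given $Q$, $\db$, $X$, $P$, the set $A$, and the tables of an $X$-cluster $K$, one can decide in polynomial time whether $K$ is safe.
\end{lemma}
\begin{proof}
For each $G\in P\setminus X$, fix a parent $p(G)\in P$ that references $G$ and is closer to $X$. A \emph{run} from $\varphi\in K$ assigns to each $G\in P$ a value $\rho(G)\in\db\cup\{*\}$ as follows. On $X$, we have $\rho(G)=\varphi(G)$. For $G\notin X$, if $\rho(p(G))$ is the image of $p(G)$ under a valuation that addresses a block of $G$-facts of $\db$, then $\rho(G)$ is any fact of this block. Otherwise $\rho(G)=*$. The run is \emph{valid} if there is a valuation $\theta$ with $\rho(G)=\theta(G)$ for all $G\in P$.

Fix $\varphi\in K$, and let $\psi$ be its restriction to $\Vars(X)$. A repair $\rep$ of $\db$ determines one run from $\varphi$, by making all choices within $\rep$. A match of $\psi(Q\setminus X)$ in $\rep$ must follow this run, by induction on the distance from $X$. Hence $\rep$ satisfies $\psi(Q\setminus X)$ if and only if the run is valid and, for its valuation $\theta$, the repair satisfies $\theta(Q\setminus P)$. Since $Q$ is self-join-free, every run from $\varphi$ can be combined in one repair with any choices on the relations of $Q\setminus P$. Therefore $K$ is safe if and only if all runs are valid and their valuations restrict to members of $A$.

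Suppose that we are given a set of allowed values for each atom of $P$. We can decide in polynomial time whether some run uses only allowed values. Process the atoms $G\in P\setminus X$ by decreasing distance from $X$, and disallow each value of $p(G)$ that cannot be followed by an allowed value of $G$. Then select the members of $K$ whose facts on $X$ are allowed, and test whether any remain.

A run is invalid exactly when some atom receives a value that is not an instance of it, or two atoms receive facts that disagree on a common variable. Polynomially many of the above tests detect this, and we reject if it happens.

Otherwise write $Z=\{z_1,\dots,z_m\}$, and let $L_j$ be the set of restrictions of the valuations of runs to $\{z_1,\dots,z_j\}$. The set $L_0$ consists of the empty valuation. We obtain $L_{j+1}$ with one test for each member of $L_j$ and each constant of $\db$. We reject as soon as some $L_j$, for $0\le j\le m$, is not included in the corresponding projection of $A$, and accept otherwise. Whenever we continue, $|L_j|\le|A|$, so the procedure takes polynomial time.
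\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

\begin{lemma}[Main Lemma]\label{lem:main}
Let $Q\in\sjfW$ be nonempty, let $X$ be a source SCC of its attack graph, and let $P$ and $A$ be as in \eqref{eq:A}. Given these objects and $\db$, one can decide whether $Q$ is certain in $\db$ in time polynomial in $n^{\rgs(Q)+1}+|A|+\size Q+\size\db$.
\end{lemma}
\begin{proof}
Compute the list of Lemma~\ref{lem:list}, and test each entry by Lemma~\ref{lem:safe}. All entries are unavoidable. Every unavoidable safe $X$-cluster is relevant and hence listed. By Lemma~\ref{lem:criterion}, $Q$ is certain exactly when some entry is safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g$ be a reference generator of $q$ of size $c=\rgs(q)$. We define subqueries $q=q_0\supsetneq q_1\supsetneq\dots\supsetneq q_m=\emptyset$, and write $V_i=\Vars(q_i)\cap\Vars(q\setminus q_i)$. Suppose that $q_i\ne\emptyset$. The attack graph of $\alpha(q_i)$ is the same for all valuations $\alpha$ over $V_i$. Choose a source SCC $X_i$ of it. Let $P_i$ be the set of atoms reachable from $X_i$ in the reference graph of $q_i$, and put $q_{i+1}=q_i\setminus P_i$.

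By induction on $i$, every atom of $q$ that references an atom of $q_i$ belongs to $q_i$. Hence $g\cap q_i$ is a reference generator of $q_i$. Substituting constants preserves references, so also $\rgs(\alpha(q_i))\le c$. By Lemma~\ref{lem:subst}, $\alpha(q_i)\in\sjfW$.

For $i=m,m-1,\dots,0$, we compute
\[
A_i=\{\alpha\text{ over }V_i\mid\alpha(q_i)\text{ is certain in }\db\}.
\]
The set $A_m$ consists of the empty valuation. As $V_0=\emptyset$, the query $q$ is certain if and only if $A_0\ne\emptyset$.

Fix one repair of $\db$. Every member of $A_i$ is the restriction of a match of $q_i$ in this repair. By Lemma~\ref{lem:rgs}(2), we can list at most $n^c$ candidates that include all members of $A_i$. In particular, $|A_i|\le n^c$.

For each candidate $\alpha$, apply Lemma~\ref{lem:main} to $Q=\alpha(q_i)$, $X=\alpha(X_i)$, and $P=\alpha(P_i)$. We have
\[
V_{i+1}=\bigl(V_i\cup\Vars(P_i)\bigr)\cap\Vars(q_{i+1}).
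\]
So in \eqref{eq:A} we have $Z=V_{i+1}\setminus V_i$, and $A$ consists of the restrictions to $Z$ of those members of $A_{i+1}$ that agree with $\alpha$ on $V_i\cap V_{i+1}$. Thus $A$ is available and has at most $n^c$ members. There are at most $|q|\,n^c$ applications of the lemma, each taking time polynomial in $n^{c+1}+\size q+\size\db$. This gives the stated bound.
\end{proof}

If the attack graph of $q$ is acyclic, then each $X_i$ is a singleton by Lemma~\ref{lem:subst}. No merge occurs, so this case of the theorem, including its extension to composite keys, does not depend on Theorem~\ref{thm:cwz}.

\section{Conclusion}

For self-join-free Boolean conjunctive queries of bounded reference generator size, strong attack cycles are the only obstacle to polynomial-time combined complexity. This extends the theorem of \cite{Hannula26} to weak cycles and composite keys. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor, and unless $\mathsf P=\mathsf{NP}$, bounded closure treewidth does not suffice.

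Bounded reference generator size is not necessary for tractability, as queries consisting of variable-disjoint atoms show. We have not classified the classes on which the parameter is unbounded, and our arguments do not apply to queries with self-joins.

\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:rgs}]
(1) Let $V$ be a smallest set with $V^{+,q}=\Vars(q)$. Form $g$ from one atom containing $v$ for each $v\in V$, together with the $d$ atoms that have at least two key variables. Let $W$ be the set of variables of the atoms reachable from $g\cup\{\bot\}$. Any atom $G$ with $\Key(G)\subseteq W$ is reachable. Indeed, either it belongs to $g$, or it has at most one key variable and is referenced by $\bot$ or by a reachable atom. So $W$ is closed and contains $V$. Hence $W=\Vars(q)$, and all atoms are reachable. This proves the inequality. Conversely, the closure of the key variables of a reference generator contains all variables. If $d=0$, this gives $\cgs(q)\le\rgs(q)$.

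(2) In a repair, the fact matched to an atom is determined by the values of its key variables. Following references, a match is thus determined by its facts on a minimum reference generator. We try all choices of these facts and check each resulting assignment.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subst}]
Let $Y=\Vars(q\setminus q')$ and $Q=\alpha(q')$. Take $F\in q'$ and write $F'=\alpha(F)$. The set $Y\cup(F')^{+,Q}$ contains $\Key(F)$. It is closed under $q\setminus\{F\}$, because the atoms outside $q'$ have all their variables in $Y$, and the atoms of $q'$ lose exactly their variables in $Y$ under $\alpha$. The same reasoning applies with $F$ included. Hence
\[
F^{+,q}\subseteq Y\cup(F')^{+,Q}
\qquad\text{and}\qquad
\Key(F)^{+,q}\subseteq Y\cup\Key(F')^{+,Q}.
\]
A path witnessing an attack of $F'$ in $Q$ avoids $Y\cup(F')^{+,Q}$. By the first inclusion, it witnesses the same attack in $q$. By the second, if that attack is weak in $q$, then it is weak in $Q$. So every cycle of the attack graph of $Q$ is weak.
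\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reify}]
A repair that contains a safe match of $X$ satisfies $Q$. For the converse, suppose that some repair contains no safe match, and let $\sel$ be its set of $X$-facts. For a repair $\rep\supseteq\sel$, let $\Ans(\rep)$ be the set of restrictions to $\Vars(X)$ of the matches of $Q$ in $\rep$. Let $S$ be inclusion-minimal among these sets. We show that $S=\emptyset$, so that $Q$ is not certain.

Suppose that $\psi\in S$. As $\psi$ is not safe, some repair $\rep^*$ falsifies $\psi(Q\setminus X)$. Among the repairs $\rep\supseteq\sel$ with $\Ans(\rep)=S$, choose one that maximizes $|\rep\cap\rep^*|$. Let $\theta$ be a match of $Q$ in $\rep$ extending $\psi$. There is $F\in Q\setminus X$ with $\theta(F)\notin\rep^*$. Obtain $\rep'$ from $\rep$ by replacing $\theta(F)$ with the fact of $\rep^*$ in the same block. It suffices to prove $\Ans(\rep')\subseteq S$. Minimality then gives equality, contrary to the choice of $\rep$.

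Let $\theta'$ be a match of $Q$ in $\rep'$. If it does not use the new fact, it is a match in $\rep$. Otherwise $\theta$ and $\theta'$ agree on $\Key(F)$. Both map $Q\setminus\{F\}$ into $\rep$, so they agree on $F^{+,Q}$. Let $\mu$ agree with $\theta$ on the variables attacked by $F$, and with $\theta'$ on all others.

If $G=F$, or if $G$ contains a variable attacked by $F$, then each variable of $G$ is attacked by $F$ or lies in $F^{+,Q}$. In that case $\mu(G)=\theta(G)\in\rep$. For every other atom, $\mu(G)=\theta'(G)\in\rep$. Thus $\mu$ is a match in $\rep$. Since $X$ is a source SCC and $F\notin X$, no variable of $X$ is attacked by $F$. So $\mu$ and $\theta'$ agree on $\Vars(X)$, as required.
\end{proof}

\section{Hardness Proofs}\label{app:hard}

Both reductions use duplicated atoms, as in the hardness proofs of \cite{Hannula26}. If two atoms differ only in their relation names, then each of them, say $F$, satisfies $\Vars(F)\subseteq F^{+,q}$ and attacks nothing.

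\begin{proof}[Proof of Theorem~\ref{thm:eth}]
By the hypothesis and the sparsification lemma \cite{IPZ01}, there is $\varepsilon>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\varepsilon m})$. Put $\delta=\varepsilon/4$ and fix $c\ge1/\delta$.

Split the clauses into $c$ groups of size at most $\lceil m/c\rceil$, and let $\vec x_i$ list the variables of group $i$. The query consists of the atoms $T_i(\underline{z_i},\vec x_i)$ and $U_i(\underline{z_i},\vec x_i)$ for $1\le i\le c$, where the $z_i$ are new variables. It has no attacks, and the atoms $T_i$ form a reference generator. For each assignment $\vec b$ to $\vec x_i$ that satisfies group $i$, the database contains $T_i(\underline e,\vec b)$ and $U_i(\underline e,\vec b)$ with a new constant $e$.

The database is consistent, and the query is certain exactly when the formula is satisfiable. The size of the instance and the time to build it are $2^{3m/c}m^{O(1)}$. An algorithm with exponent $\delta c$ would therefore decide satisfiability in time $2^{3\varepsilon m/4}m^{O(1)}$, a contradiction.
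\end{proof}

The last reduction uses a star-shaped encoding of unsatisfiability that is familiar from quantified constraint satisfaction on trees; see \cite{GGS05}.

\begin{proof}[Proof of Theorem~\ref{thm:ctw}]
Hannula \cite{Hannula26} proved membership in $\coNP$ for every class of Boolean conjunctive queries of bounded closure treewidth. For hardness, let $C_1\wedge\dots\wedge C_\ell$ be a CNF formula over $x_1,\dots,x_m$. With a constant $a$, define
\[
q=\{R_i(\underline a,x_i),\ T_i(\underline{z_i},y,x_i),\ U_i(\underline{z_i},y,x_i)\mid1\le i\le m\}.
\]
The atoms $T_i$ and $U_i$ attack nothing. For $j\ne i$ we have $x_j\in R_i^{+,q}$, so $R_i$ does not attack $R_j$. Hence $q\in\sjfUA$. The bags $\{z_i,y,x_i\}$, arranged in a path, form a tree decomposition, and the $i$th bag lies in the closure of $\{z_i\}$. Thus $\ctw(q)\le1$.

The database contains $R_i(\underline a,0)$ and $R_i(\underline a,1)$ for each $i$. It also contains $T_i(\underline{\langle j,b\rangle},j,b)$ and $U_i(\underline{\langle j,b\rangle},j,b)$ whenever setting $x_i$ to $b\in\{0,1\}$ makes no literal of $C_j$ true. Here $\langle j,b\rangle$ is a single constant.

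Only the relations $R_i$ are inconsistent, so the repairs correspond to the truth assignments. A repair contains a match with $y\mapsto j$ exactly when its assignment falsifies $C_j$. Therefore $q$ is certain if and only if the formula is unsatisfiable.
\end{proof}

\end{document}
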